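\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lin}{\operatorname{Lin}}

\title{A short proof of the analytical representation of compatible
preference relations on real vector spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The paper concerns preference relations on real vector spaces of arbitrary
dimension that are invariant under translations and positive dilations. By a
theorem of Gorokhovik, the weak preferences of this kind are exactly the
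relations determined by the sign of a step-linear function. We give a short
self-contained proof. Take a maximal chain of positive vectors under the
relation ``infinitely smaller than''. For each member $e$ of the chain, take
any linear function that equals $1$ at $e$ and vanishes on the vectors
infinitely smaller than $e$. The computation of one supremum shows that these
functions represent the preference. The proof uses no separation theorem, no
embedding theorem and no prior decomposition of the positive cone. The
internal structure of a compatible weak preference comes out as a consequence.
We also derive the representation of an arbitrary compatible partial
preference by a family of step-linear functions.
\end{abstract}

\section{Introduction}

In vector optimization and in decision theory, alternatives are often compared
by a relation that respects the operations of a real vector space. The
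lexicographic order of the plane shows that one linear function need not
suffice to describe such a relation, even when it is total. In finite
dimensions it is enough to consult finitely many linear functions in turn (see
Mart\'{\i}nez-Legaz and Singer \cite{MLS}). In infinite dimensions one needs a
linearly ordered family of linear functions, which may have no first member.

Klee \cite{Klee} used such families to describe semispaces, which Hammer
\cite{Hammer} had introduced. Gorokhovik \cite{Gor90} developed them into the
notions of a cortege and of a step-linear function; for a recent application
to faces of convex sets see \cite{Gor25}. The theorem that concerns us is
\cite[Theorem~5.5]{Gor23}: \emph{a binary relation on a real vector space is a
compatible weak preference if and only if a step-linear function represents
it.}

The proof in \cite{Gor23}, followed also in \cite{Gor24}, rests on a structure
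theory. The positive cone is divided into equivalence classes. These are shown
to be relatively open convex cones, to form a chain, and to be halfspaces in
their linear hulls. A separation theorem then supplies a linear function for
each class.

A second route goes through ordered algebra. After indifference is factored
out, the theorem follows from the embedding theorem of Hahn \cite{Hahn}, in
the form given for vector spaces by Hausner and Wendel \cite{HW} (see also
\cite{Ban,Fuchs}). The shortest earlier argument known to us uses only the
first part of that theory. One forms the Archimedean classes and orders them,
attaches a pair of order-convex subspaces to each class, and checks that the
quotient of each pair is an Archimedean ordered space. One then identifies
this quotient with $\R$ by H\"older's theorem \cite{Holder} and extends the
resulting linear function to the whole space.

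The purpose of this paper is to give a proof without these preparations. Both
routes first analyze the order and then construct linear functions that are
monotone on suitable subspaces. We choose the functions at the outset, by
linear algebra, and impose no inequality on them. Hence neither a separation
theorem nor a proof that some order-defined map is linear is needed. We index
the functions by a maximal chain of vectors. Hence they are linearly ordered
from the start, and no classes or quotients are formed. One fact remains to be
checked: each positive vector is a positive multiple of a member of the chain
plus an infinitely smaller vector.

The ingredients are classical. The relation ``infinitely smaller than''
belongs to Hahn's theory. Measuring one vector against another by a cut of the
real line goes back to H\"older, and Hausner and Wendel use the fact that the
remainder is infinitely smaller. Their paper \cite{HW} is the closest
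antecedent of our argument. Our contribution is the reduction of the whole
theorem to this one computation. The only outside facts we use are the
completeness of $\R$, Zorn's lemma, and two standard consequences of the
latter:
\begin{itemize}
\item[(A)] every partially ordered set contains a maximal chain;
\item[(B)] if $N$ is a subspace of a real vector space $Y$ and
$e\in Y\setminus N$, then some linear function on $Y$ vanishes on $N$ and
equals $1$ at $e$.
\end{itemize}

The plan of the paper is the following.

Section 2 fixes the terminology.

Section 3 proves the representation theorem (Theorem~\ref{main}). The proof
does not depend on the later sections, which recover the other principal
results of \cite{Gor23}.

Section 4 describes the internal structure of compatible preferences.

Section 5 extends partial preferences to weak ones and represents them by
families of step-linear functions.

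\section{Preliminaries}

Our terminology is that of \cite{Gor23}.

\subsection{Preference relations}

A \emph{partial preference} on a set $Y$ is an asymmetric and transitive
relation $\prec$. Elements $y,z$ are \emph{indifferent}, written $y\asymp z$,
if neither $y\prec z$ nor $z\prec y$. They are \emph{equipotent}, written
$y\sim z$, if $\{x\mid x\asymp y\}=\{x\mid x\asymp z\}$.

A \emph{weak preference} is a partial preference for which $\asymp$ is
transitive. In this case $\asymp$ is an equivalence relation, so it coincides
with $\sim$. Every weak preference satisfies
\begin{equation}\label{weak}
y\not\prec x,\quad y\prec z\quad\Longrightarrow\quad x\prec z .
\end{equation}
Indeed, if $x\prec y$, this is transitivity. Otherwise $x\asymp y$. Then
$x\asymp z$ would give $y\asymp z$, and $z\prec x$ would give $y\prec x$, so
only $x\prec z$ remains.

\subsection{Compatible preference relations}

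From now on $Y$ is a real vector space. A relation $\prec$ on $Y$ is
\emph{compatible} if $y\prec z$ implies $y+x\prec z+x$ and
$\lambda y\prec\lambda z$ for all $x\in Y$ and $\lambda>0$. Its \emph{positive
cone} $P:=\{y\mid 0\prec y\}$ determines it, since
\[
y\prec z\iff z-y\in P .
\]
By a \emph{convex cone} we mean a set, possibly empty, that is closed under
addition and under multiplication by positive numbers. Transitivity of $\prec$
means $P+P\subset P$, and asymmetry then means $0\notin P$. Thus compatible
partial preferences correspond to convex cones that omit $0$. In particular,
their inequalities may be added, and $se\prec te$ whenever $e\in P$ and $s<t$.

\section{Analytical representation of weak preferences}

\begin{definition}[\cite{Gor90,Gor23}]
A family $\F$ of linear functions on $Y$ is a \emph{cortege} if
\begin{itemize}
\item[(i)] $\F$ is equipped with a linear order;
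\item[(ii)] whenever the set $\F_y:=\{\phi\in\F\mid\phi(y)\ne0\}$, $y\in Y$,
is nonempty, it has a least element, denoted by $\phi_y$;
\item[(iii)] every member of $\F$ equals $\phi_y$ for some $y\in Y$.
\end{itemize}
The \emph{step-linear function} generated by $\F$ is given by
$u(y):=\phi_y(y)$ if $\F_y\ne\varnothing$ and $u(y):=0$ otherwise. (The empty
cortege generates $u=0$.)
\end{definition}

\begin{theorem}[{\cite[Theorem~5.5]{Gor23}}]\label{main}
A binary relation $\prec$ on a real vector space $Y$ is a compatible weak
preference if and only if some step-linear function $u:Y\to\R$ satisfies, for
all $y,z\in Y$,
\begin{equation}\label{rep}
y\prec z\iff u(z-y)>0,\qquad\qquad y\sim z\iff u(z-y)=0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $\prec$ be a compatible weak preference with positive cone $P$.

\emph{Step 1: the functions.} For $x\in Y$ and $e\in P$ write
\[
x\ll e\quad\text{if}\quad tx\prec e\ \text{ for all }t\in\R .
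\]
The set $N_e:=\{x\in Y\mid x\ll e\}$ is a vector subspace: it contains $0$, it
is closed under scalar multiplication, and adding $2tx\prec e$ to
$2tx'\prec e$ gives $t(x+x')\prec e$. Since $x\ll e$ implies $x\prec e$, the
relation $\ll$ is transitive and $e\notin N_e$. By (A), choose a maximal chain
$B$ in $(P,\ll)$. By (B), choose for each $e\in B$ a linear function $\ell_e$
on $Y$ with
\[
\ell_e(e)=1,\qquad \ell_e=0\ \text{ on }N_e .
\]
If $e\ll f$ in $B$, then $\ell_f(e)=0$, so these functions are distinct. Order
$\F:=\{\ell_e\mid e\in B\}$ linearly by letting $\ell_f$ precede $\ell_e$ when
$e\ll f$.

\emph{Step 2: every $y\in P$ can be written as}
\begin{equation}\label{lead}
y=ce+x\qquad\text{with }e\in B,\quad c>0,\quad x\ll e .
\end{equation}
There is an $e\in B$ for which neither $e\ll y$ nor $y\ll e$, since otherwise
$B\cup\{y\}$ would be a strictly larger chain. The set
$T:=\{t\in\R\mid te\prec y\}$ contains $0$, and with each of its members it
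contains all smaller numbers. It is not all of $\R$, because $e\ll y$ fails.
Hence $c:=\sup T$ is finite and nonnegative. For every $\varepsilon>0$,
\[
(c-\varepsilon)e\prec y\prec(c+\varepsilon)e .
\]
Here the first inequality says that $c-\varepsilon\in T$, and the second
follows from $(c+\varepsilon/2)e\not\prec y$ by \eqref{weak}. So $x:=y-ce$
satisfies $\pm x\prec\varepsilon e$ for all $\varepsilon>0$, that is,
$x\ll e$. Finally $c\ne0$, because $y\ll e$ fails.

\emph{Step 3: the signs.} Let $y\in P$ be written as in \eqref{lead}. Then
$\ell_e(y)=c>0$. If $\ell_f$ precedes $\ell_e$, then $e,x\in N_f$, so
$\ell_f(y)=0$. Thus $\ell_e$ is the least element of $\F_y=\F_{-y}$, and it is
positive at $y$ and negative at $-y$. The case $y=e$ gives (iii).

If $y\notin P\cup(-P)$, then $0\not\prec ty$ for every $t\in\R$. By
\eqref{weak}, $y\ll e$ for all $e\in B$, so $\F_y=\varnothing$.

Therefore $\F$ is a cortege, and its step-linear function is positive on $P$,
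negative on $-P$ and zero elsewhere. As $\sim$ coincides with $\asymp$, this
is \eqref{rep}.

\emph{The converse.} Let $u$ be generated by a cortege $\F$ and satisfy
\eqref{rep}. Since $\F_{ty}=\F_y$ for $t\ne0$, we have $u(ty)=tu(y)$ for all
$t\in\R$. Suppose that $u(y)>0$ and $u(z)>0$, and let $\phi$ be the lesser of
$\phi_y$ and $\phi_z$. All functions preceding $\phi$ vanish at $y$ and $z$,
while $\phi(y)$ and $\phi(z)$ are nonnegative and not both zero. Hence
$u(y+z)>0$. So $\{y\mid u(y)>0\}$ is a convex cone omitting $0$, and $\prec$
is a compatible partial preference. Moreover, $y\asymp z$ means $u(z-y)=0$,
that is, $\phi(y)=\phi(z)$ for all $\phi\in\F$. This relation is transitive.
\end{proof}

\begin{example}[cf.\ {\cite[Example~3.8]{Scott}}]
Let $Y=\R[s]$, and let $P$ consist of the polynomials with positive leading
coefficient. Then $N_e$ is the space of polynomials of degree less than
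$\deg e$. We may take $B=\{1,s,s^2,\dots\}$ and let $\ell_{s^n}$ be the
coefficient of $s^n$. Formula \eqref{lead} splits off the leading term, and
$u$ is the leading coefficient. This cortege has no first member. In fact,
since $s^{n+1}+ts^n\in P$ for all $n$ and $t$, no nonzero linear function is
nonnegative on $P$. Thus the finite-dimensional method of passing repeatedly
to a supporting hyperplane cannot begin here.
\end{example}

\section{Internal structure of partial and weak preferences}

Let $\prec$ be a compatible partial preference. For $y,z\in P$ write
$y\unlhd z$ if $\mu y\prec z$ for some $\mu>0$. This is a preorder on $P$. Its
equivalence classes
\[
E(z):=\{y\in Y\mid az\prec y\prec bz\text{ for some }a,b>0\},\qquad z\in P,
\]
are the \emph{open components} of $P$, and $\unlhd$ induces a partial order on
them. A nonempty convex cone $E$ is \emph{relatively open} if, for each
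$y\in E$ and each $h$ in its linear hull $\Lin(E)=E-E$, one has $y+th\in E$
for all sufficiently small $|t|$.

The next statement is the main result of \cite[Section~3]{Gor23}. We include
it for completeness, with a condensed form of the proof given there.

\begin{proposition}
The open components are relatively open convex cones, and $E(y+z)$ is the
least upper bound of $E(y)$ and $E(z)$. Thus $\prec$ is the disjoint union of
an upper semilattice of compatible partial preferences $\prec_E$, whose
positive cones are the open components $E$.
\end{proposition}

\begin{proof}
Adding and scaling the defining inequalities shows that each component $E$ is
a convex cone. Let $y\in E$ and $h=y_1-y_2$ with $y_1,y_2\in E=E(y)$. Choose
$b>0$ with $0\prec y_i\prec by$ for $i=1,2$. Then $\pm h\prec by$, so for
$0<|t|<1/b$ we get
\[
(1-|t|b)y\prec y+th\prec(1+|t|b)y ,
\]
and $y+th\in E$.

Now let $y,z\in P$. Then $y\prec y+z$ and $z\prec y+z$, so $y+z$ is an upper
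bound of $y$ and $z$ for $\unlhd$. If $w$ is another, then $\mu y\prec w$ and
$\mu z\prec w$ for a common $\mu>0$. Hence $(\mu/2)(y+z)\prec w$, and
$y+z\unlhd w$.
\end{proof}

For a weak preference, the finer description obtained in
\cite[Section~4]{Gor23} can be read off from \eqref{lead}.

\begin{theorem}
Let $\prec$ be a compatible weak preference, and let $B$, $N_e$, $\ell_e$ be
as in the proof of Theorem~\ref{main}. Then $e\mapsto E(e)$ is an order
isomorphism of the chain $B$ onto the set of open components. For each
$e\in B$,
\[
\Lin(E(e))=\R e\oplus N_e,\qquad
E(e)=\{y\in\R e\oplus N_e\mid\ell_e(y)>0\}.
\]
In particular, the open components form a chain, and each $\prec_E$ restricts
to a weak preference on $\Lin(E)$.
\end{theorem}

\begin{proof}
Put $C_e:=\{ce+x\mid c>0,\ x\in N_e\}$. For such $c$ and $x$ we have
$(c/2)e\prec ce+x\prec 2ce$, so $C_e\subset E(e)$. If $e\ll f$ in $B$, then
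$e\prec\mu f$ for all $\mu>0$, so $e\unlhd f$ holds and $f\unlhd e$ fails.
Thus the components $E(e)$, $e\in B$, are pairwise disjoint and are ordered as
$B$ is. By \eqref{lead}, their subsets $C_e$ already cover $P$. Hence
$C_e=E(e)$, and there are no other components. Both formulas follow. On
$\Lin(E(e))$, the relation $y\prec_{E(e)}z$ therefore means
$\ell_e(y)<\ell_e(z)$, which defines a weak preference.
\end{proof}

\section{Extension and analytical representation of partial preferences}

Let $\prec$ be a compatible partial preference with positive cone $P$, and put
\[
L:=\{h\in Y\mid h+P=P\}.
\]
This is an additive group closed under multiplication by positive numbers,
hence a vector subspace. We claim that
\begin{equation}\label{equi}
y\sim z\iff z-y\in L .
\end{equation}
The successors of $y$ form the set $y+P$, and its predecessors form the set
$y-P$. So $z-y\in L$ says that $y$ and $z$ have the same successors and the
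same predecessors, which implies $y\sim z$. Conversely, let $y\sim z$, so that
$y\asymp z$. If $y\prec x$, then $x$ is not indifferent to $z$, and $x\prec z$
would give $y\prec z$. Hence $z\prec x$. By symmetry $y+P=z+P$, and
\eqref{equi} is proved.

A partial preference $\prec'$ \emph{regularly extends} $\prec$ if
${\prec}\subset{\prec'}$ and ${\sim}\subset{\sim'}$. In \cite{Gor23}, regular
extensions are obtained from a cited theorem on separation by halfspaces. We
apply instead the usual maximal cone argument (cf.\ \cite{Hammer,Fuchs}),
which is the compatible counterpart of Szpilrajn's \cite{Szp}.

\begin{theorem}\label{ext}
For every $p\in Y\setminus P$ there is a compatible weak preference $\prec'$
such that ${\prec}\subset{\prec'}$, ${\sim'}={\sim}$ and $0\not\prec' p$.
Consequently, $\prec$ has regular extensions to compatible weak preferences
and is their intersection.
\end{theorem}

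\begin{proof}
Call a convex cone $K$ \emph{admissible} if $0\notin K$ and $K+L\subset K$.
Then $K\cap L=\varnothing$, and $K\cup L$ is a convex cone. If $K$ is
admissible and $q\notin K\cup L$, put
\[
K[q]:=K\cup\{k-tq\mid k\in K\cup L,\ t>0\}.
\]
This is a convex cone that contains $K$ and $-q$ and is stable under adding
elements of $L$. It omits $0$, because $tq\notin K\cup L$ for $t>0$. So $K[q]$
is admissible.

The cone $P$ is admissible. Let $K_0:=P$ if $p\in L$, and $K_0:=P[p]$
otherwise. The union of a nonempty chain of admissible cones is admissible, so
by Zorn's lemma $K_0$ lies in a maximal admissible cone $H$. We have
$p\notin H$, since either $p\in L$ or $-p\in H$. If $q\notin H\cup L$, then
$H[q]=H$ by maximality, so $-q\in H$. Therefore $Y\setminus(H\cup(-H))=L$. By
\eqref{equi}, the indifference relation of the partial preference $\prec'$
with positive cone $H$ is $\sim$, which is transitive. Thus $\prec'$ has the
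required properties. The last assertion follows because $p$ was an arbitrary
point of $Y\setminus P$, a set that contains $0$.
\end{proof}

\begin{theorem}[{\cite[Theorem~6.4]{Gor23}}]
Let $\mathcal U$ be the family of all step-linear functions $u$ on $Y$ such
that $u(z-y)>0$ whenever $y\prec z$, and $u(z-y)=0$ whenever $y\sim z$. Then
$\mathcal U\ne\varnothing$, and for all $y,z\in Y$,
\begin{align*}
y\prec z&\iff u(z-y)>0\ \text{ for all }u\in\mathcal U,\\
y\sim z&\iff u(z-y)=0\ \text{ for all }u\in\mathcal U.
\end{align*}
\end{theorem}

\begin{proof}
For $p\notin P$, apply Theorem~\ref{main} to the weak preference given by
Theorem~\ref{ext}. This yields a function $u_p\in\mathcal U$ with
$u_p(p)\le0$ whose set of zeros is exactly $L$. In particular,
$u_0\in\mathcal U$. The implications from left to right hold by the definition
of $\mathcal U$. If $y\not\prec z$, then $u_{z-y}(z-y)\le0$. If $y\not\sim z$,
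then $u_0(z-y)\ne0$ by \eqref{equi}.
\end{proof}

\begin{remark}
The proof shows that both equivalences remain true when $\mathcal U$ is
reduced to those of its members that vanish only on $L$.
\end{remark}

\end{document}
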